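# Maximal bias and isoperimetric comparison of common trimmings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two probabilities $P,Q$ on $\mathbb R^k$ with finite second moments can be trimmed in common: a fraction $\beta$ of a reference distribution is deleted, and the rest is carried to $P$ and to $Q$ by optimal transportation maps. We ask how large the $L_2$-Wasserstein distance can remain after the best common trimming when $P$ and $Q$ differ only in a fraction $\alpha\le\beta$ of their mass.

For normal $P$ we obtain the exact supremum over $Q$ and over the reference. In every dimension it equals the value for the widest one-dimensional marginal of $P$. If $P$ has a density and satisfies a Poincaré inequality, we give a bound, of order $\alpha$ for fixed $\beta>\alpha$, which involves neither the dimension nor the reference. It holds even when the two transportation maps are far apart. The same quantities bound the additive loss of common trimming with respect to optimal incomplete transportation. The method also gives a Gaussian rearrangement inequality for the moments of order $p\in(0,2]$ of the displacement in a quadratic optimal plan.

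*MSC:* Primary 49Q22; 60E15; secondary 62G35

*Keywords:* Common trimming; Incomplete mass transportation; Similarity; Maximal bias; Gaussian isoperimetry; Rearrangement; Poincaré inequality

## 1. Introduction

This paper compares two ways of discarding mass before measuring the distance between two probabilities. Both appear in Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [2]. The $\alpha$-trimmings of a probability $P$ are the probabilities $P^*$ such that $(1-\alpha)P^*\le P$, and they form a set $\mathcal R_\alpha(P)$. In the first approach $P$ and $Q$ are trimmed separately, which leads to the two-sided trimmed distance $\mathcal W_2(\mathcal R_\alpha(P),\mathcal R_\alpha(Q))$. This vanishes exactly when $P$ and $Q$ have an $\alpha$-trimming in common or, equivalently, when their total variation distance is at most $\alpha$. They are then called *similar at level $\alpha$*.

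In the second approach a single deletion serves for both laws. On the real line, one removes the same set of quantile levels from each of them, as in [1]. Remark 2.6 in [2] proposes the following multivariate version. By a *reference* we mean an absolutely continuous probability $P_0$ on $\mathbb R^k$ with finite second moment, and we write $T_P$ for the optimal transportation map from $P_0$ to $P$.

**Definition 1.1.** *Let $P,Q$ have finite second moments and let $0\le\beta<1$. Their common trimmed distance for the reference $P_0$ is*
$$\mathcal D_\beta(P,Q\,|\,P_0):=\min_{P_0^*\in\mathcal R_\beta(P_0)}\mathcal W_2\big(P_0^*\circ T_P^{-1},\,P_0^*\circ T_Q^{-1}\big).$$
*The maximal bias $B_P(\alpha,\beta)$ is the supremum of this distance over all references and all $Q$ which have finite second moment and are similar to $P$ at level $\alpha$.*

An example explains the name. Take $P=N(0,1)$, and obtain $Q$ by moving the upper tail of mass $\alpha$ far to the left. Separate trimming removes the discrepancy completely. Common trimming does not, because the outliers shift the rank of every central point by $\alpha$. On $\mathbb R^k$ the noise can deform the whole transportation map in many directions at once, and in a way that depends on the reference. Our question is therefore: *how far apart can the best common trimmings of two similar laws be, and can the dimension or the reference make matters worse than on the line?*

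For normal laws they cannot. If $P$ is normal and $\sigma^2$ is the largest eigenvalue of its covariance matrix, we prove that, for $0<\alpha\le\beta<1$,
$$B_P(\alpha,\beta)=\sigma\, b(\alpha,\beta),\qquad b^2(\alpha,\beta):=\frac1{1-\beta}\int_{\beta/2}^{1-\beta/2}\Big(\Phi^{-1}\big(s+\tfrac\alpha2\big)-\Phi^{-1}\big(s-\tfrac\alpha2\big)\Big)^2ds. \tag{1}$$
Here $\Phi$ is the standard normal distribution function. For an absolutely continuous $P$ with Poincaré constant $C_P$, and for $\alpha<\beta$, we obtain
$$B_P(\alpha,\beta)\le 2\alpha\sqrt{\frac{C_P}{(1-\beta)(\beta-\alpha)}}. \tag{2}$$
Both bounds extend to laws which are not similar. If $K$ stands for $\sigma b(\alpha,\beta)$ in the first case and for the right-hand side of (2) in the second, then every $Q$ with finite second moment and every reference satisfy
$$\mathcal W_2\big(\mathcal R_\beta(P),\mathcal R_\beta(Q)\big)\le\mathcal D_\beta(P,Q\,|\,P_0)\le\sqrt{\frac{1-\alpha}{1-\beta}}\;\mathcal W_2\big(\mathcal R_\alpha(P),\mathcal R_\alpha(Q)\big)+K. \tag{3}$$

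The plan is the following. Section 2 expresses the common trimmed distance through trimmed means of Kantorovich potentials. The reference enters that formula only through the joint law of two real random variables, and the least favourable joint law is the monotone one. This gives a version of (3) for an arbitrary $P$ (Theorem 2.4) and, under an isoperimetric assumption, a rearrangement inequality (Theorem 2.7). Section 3 contains (1) and (2), with a statistical application. For non-normal laws we give upper and lower bounds for $B_P$, but no general formula.

We know of no previous study of the multivariate common trimmed distance beyond its definition. The over-fitting effect of separate trimming is studied in [3], and Nietert, Cummings and Goldfeld [19] use incomplete transportation for robust estimation. The closest results concern the maps $T_P$ themselves. Their breakdown points are known [4,20], and so is their influence function under regularity assumptions [14]. These describe, respectively, when the effect of the noise becomes unbounded and its infinitesimal effect. Hölder stability with respect to Wasserstein distances holds for suitable references [12,25], with constants that must grow with the dimension [25]. Kolesnikov's two-map version of Talagrand's inequality (see [15], Lemma 2.2) is free of the dimension and of the reference, but it needs strong log-concavity and finite relative entropy, so it excludes singular noise. By contrast, (1) is exact at each noise level, and (2) covers situations in which the maps are not stable at all (Example 3.3).

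Several of our tools are borrowed. Kantorovich potentials have been rearranged, by enlarging their level sets, in the Euclidean problems of [8] and [10]. The use of Hamilton–Jacobi equations to pass from functional inequalities to transportation costs comes from Bobkov, Gentil and Ledoux [6], and truncation between two levels is Maz'ya's method [18]. Corollary 2.8 is a transportation analogue of Talenti's gradient comparison for elliptic equations [23], with the same range of exponents.

Finally, some notation. We write $\ell^k$ for Lebesgue measure and $\mathcal F_2$ for the set of probabilities on $\mathbb R^k$ with finite second moment. Random elements are defined on a space with probability $\nu$ and expectation $E$, and $\mathcal L(X)$ is the law of $X$. Functions on $(0,1)$ are regarded as random variables under Lebesgue measure. The quantile function of $\xi$ is $q_\xi$, so that $q_\xi(s)\le r$ iff $\nu(\xi\le r)\ge s$, and $q_u^P$ is the quantile function of $u:\mathbb R^k\to\mathbb R$ under $P$. *Every quantile function is extended by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $[1,\infty)$.* We abbreviate "optimal transportation plan for the quadratic cost" to o.t.p.

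## 2. Common trimmings and trimmed means

Let $\xi$ be bounded below, with values in $(-\infty,\infty]$, and let $0\le\beta<1$. The lower trimmed mean of $\xi$ has the three standard expressions
$$m_\beta(\xi):=\frac1{1-\beta}\int_0^{1-\beta}q_\xi(s)\,ds=\min_{\nu^*\in\mathcal R_\beta(\nu)}\int\xi\,d\nu^*=\sup_{t\in\mathbb R}\Big(t-\frac{E(t-\xi)_+}{1-\beta}\Big). \tag{4}$$
It is nondecreasing and positively homogeneous in $\xi$. We need three further properties, the last of which is the classical extremality of the quantile coupling [9].

**Lemma 2.1.**

(a) *If $\eta\ge0$, then $m_\beta(\xi+\eta)\le m_\beta(\xi)+E\eta/(1-\beta)$.*

(b) *If the $\xi_n$ have a common lower bound and converge in law to $\xi$ in $(-\infty,\infty]$, then $m_\beta(\xi)\le\liminf_n m_\beta(\xi_n)$.*

(c) *If $\xi,\eta$ are bounded, then $\int_0^1(q_\eta-q_\xi)_+\le E(\eta-\xi)_+$ and $m_\beta(\xi-\eta)\le m_\beta(q_\xi-q_\eta)$.*

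**Proof.** Parts (a) and (b) follow from the second and the third expression in (4), respectively. For (c), note that
$$E(\eta-\xi)_+=\int_{\mathbb R}\nu(\xi\le r<\eta)\,dr\ge\int_{\mathbb R}\big(\nu(\xi\le r)-\nu(\eta\le r)\big)_+dr,$$
with equality for the pair $(q_\xi,q_\eta)$. This is the first claim. Applying it to $\eta+t$ and using (4) gives the second. □

It is convenient to allow any coupling of the two laws. If $\pi$ is a probability on $\mathbb R^k\times\mathbb R^k$ with marginals $\pi_1,\pi_2\in\mathcal F_2$, we set
$$\mathcal D_\beta(\pi):=\min_{\pi^*\in\mathcal R_\beta(\pi)}\mathcal W_2(\pi_1^*,\pi_2^*).$$
The minimum exists because $\mathcal R_\beta(\pi)$ is weakly compact ([2], Proposition 2.1). The trimmings of an image measure are the images of the trimmings ([2], Proposition 2.2). Hence
$$\mathcal D_\beta(P,Q\,|\,P_0)=\mathcal D_\beta\big(P_0\circ(T_P,T_Q)^{-1}\big),$$
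and an upper bound valid for all couplings is valid for all references.

Let $\mathcal U$ be the class of bounded Lipschitz functions on $\mathbb R^k$. For bounded $u$ and $t>0$ put
$$H_tu(x):=\inf_y\big(u(y)+\|x-y\|^2/t\big).$$
The infimum can be restricted to $\|x-y\|^2\le2t\sup|u|$, so $H_tu\in\mathcal U$.

**Proposition 2.2.** *If $\pi=\mathcal L(X,Y)$ has marginals $P,Q\in\mathcal F_2$ and $0\le\beta<1$, then*
$$\mathcal D_\beta^2(\pi)=\sup_{u\in\mathcal U}m_\beta\big(H_1u(X)-u(Y)\big)\le\sup_{u\in\mathcal U}m_\beta\big(q^P_{H_1u}-q^Q_u\big). \tag{5}$$
*Moreover, $\mathcal D_\beta$ is lower semicontinuous for weak convergence.*

**Proof.** Let $\mathcal A$ be the convex set of pairs $(\varphi,u)$ of bounded continuous functions with $\varphi(x)-u(y)\le\|x-y\|^2$ for all $x,y$. Kantorovich duality ([24], Theorem 1.3) states that
$$\mathcal W_2^2(\pi_1^*,\pi_2^*)=\sup_{(\varphi,u)\in\mathcal A}\int\big(\varphi(x)-u(y)\big)\,d\pi^*(x,y).$$
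The integral is affine and continuous in each of $\pi^*$ and $(\varphi,u)$, and $\mathcal R_\beta(\pi)$ is convex and compact. By the minimax theorem [21] we may exchange the minimum over $\pi^*$ with the supremum. Then (4) gives
$$\mathcal D_\beta^2(\pi)=\sup_{(\varphi,u)\in\mathcal A}m_\beta\big(\varphi(X)-u(Y)\big).$$
Given a pair in $\mathcal A$, replace $u$ by the smaller function $\sup_x(\varphi(x)-\|x-\cdot\|^2)$, which belongs to $\mathcal U$. Then replace $\varphi$ by the larger function $H_1u$. The new pair is still in $\mathcal A$, which proves the equality in (5). The inequality is Lemma 2.1(c), and semicontinuity follows from the equality and Lemma 2.1(b). □

**Example 2.3.** If $\pi=\mathcal L(X,Y)$ is an o.t.p., so is each of its trimmings, because their supports are cyclically monotone. In that case
$$\mathcal D^2_\beta(\pi)=m_\beta\big(\|X-Y\|^2\big). \tag{6}$$
This applies when $P_0=P$. It also applies to every reference on the line, where it gives $m_\beta((F^{-1}-G^{-1})^2)$ for laws with distribution functions $F$ and $G$. For a general reference on $\mathbb R^k$ the pair $(T_P,T_Q)$ is not an o.t.p., and the right-hand side of (6) is only an upper bound.

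### 2.1. Comparison with two-sided trimming

Noise of mass $\alpha$ can shift quantile levels by at most $\alpha$. In view of (5), this suggests defining, for $P\in\mathcal F_2$ and $0<\alpha\le\beta<1$,
$$K_P^2(\alpha,\beta):=\sup_{u\in\mathcal U}m_\beta\big(q^P_{H_1u}-q_u^P(\cdot-\alpha)\big). \tag{7}$$
The function inside $m_\beta$ equals $+\infty$ on $(0,\alpha]$. When $\beta=\alpha$, its trimmed mean is
$$\max_{P'\in\mathcal R_\alpha(P)}\int H_1u\,dP'-\min_{P''\in\mathcal R_\alpha(P)}\int u\,dP''.$$
Thus $K_P(\alpha,\alpha)$ is the $\mathcal W_2$-diameter of $\mathcal R_\alpha(P)$. Since $K_P$ is nonincreasing in $\beta$, it is always finite.

**Theorem 2.4.** *Let $P\in\mathcal F_2$ and $0<\alpha\le\beta<1$. For every $Q\in\mathcal F_2$ and every coupling $\pi$ of $P$ and $Q$,*
$$\mathcal W_2\big(\mathcal R_\beta(P),\mathcal R_\beta(Q)\big)\le\mathcal D_\beta(\pi)\le\sqrt{\frac{1-\alpha}{1-\beta}}\;\mathcal W_2\big(\mathcal R_\alpha(P),\mathcal R_\alpha(Q)\big)+K_P(\alpha,\beta). \tag{8}$$
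*In particular $B_P\le K_P$. The additive constant is optimal for each $P$: it is the supremum of $\mathcal D_\beta(\pi)$ over all couplings of $P$ with laws in $\mathcal F_2$ that are similar to $P$ at level $\alpha$.*

**Proof.** The first inequality holds because the marginals of a trimming are trimmings of the marginals. We divide the rest into two steps.

*Step 1. The upper bound.* Let $P^*\in\mathcal R_\alpha(P)$ and $Q^*\in\mathcal R_\alpha(Q)$, let $(X^*,Y^*)$ be an o.t.p. for them, and put $\varepsilon=\mathcal W_2(P^*,Q^*)$. Fix $u\in\mathcal U$ and $t\in(0,1)$, and set $v=H_{1-t}u$. From
$$\|x-y\|^2\le\frac{\|x-z\|^2}{t}+\frac{\|z-y\|^2}{1-t}$$
we get $H_1u\le H_tv$. Hence $q^P_{H_1u}-q_u^Q\le\xi+\eta$ on $(0,1)$, where
$$\xi(s)=q^P_{H_tv}(s)-q_v^P(s-\alpha),\qquad\eta(s)=\big(q_v^P(s-\alpha)-q_u^Q(s)\big)_+.$$
Since $H_tv=t^{-1}H_1(tv)$, we have $m_\beta(\xi)\le K_P^2/t$.

To bound $\eta$, observe that $P(v\le r)\ge(1-\alpha)P^*(v\le r)$ and $Q(u\le r)\le\alpha+(1-\alpha)Q^*(u\le r)$. Therefore, for $w\in(0,1)$,
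$$q_v^P\big((1-\alpha)w\big)\le q_v^{P^*}(w),\qquad q_u^Q\big(\alpha+(1-\alpha)w\big)\ge q_u^{Q^*}(w).$$
Now $\eta$ vanishes on $(0,\alpha]$, so the substitution $s=\alpha+(1-\alpha)w$ and Lemma 2.1(c) give
$$\int_0^1\eta\le(1-\alpha)\int_0^1\big(q_v^{P^*}-q_u^{Q^*}\big)_+\le(1-\alpha)E\big(v(X^*)-u(Y^*)\big)_+\le\frac{(1-\alpha)\varepsilon^2}{1-t}.$$
By (5) and Lemma 2.1(a),
$$\mathcal D_\beta^2(\pi)\le\frac{K_P^2}{t}+\frac{1-\alpha}{1-\beta}\,\frac{\varepsilon^2}{1-t}.$$
Taking the infimum over $t$, and then over $P^*$ and $Q^*$, proves (8).

*Step 2. Optimality.* Fix $u\in\mathcal U$ and $L>\sup|u|$. Let $P^-$ be an $\alpha$-trimming of $P$ which keeps the lowest values of $u$, so that $q_u^{P^-}(w)=q_u^P((1-\alpha)w)$. Choose points $y_n$ which are not atoms of $P$, with $\|y_n\|\to\infty$. The laws $Q_n=(1-\alpha)P^-+\alpha\delta_{y_n}$ are similar to $P$ at level $\alpha$.

Let $u_n$ agree with $u$ except that $u_n(y_n)=-L$, and put $\varphi_n=\min(H_1u,\|\cdot-y_n\|^2-L)$. Then $\varphi_n(x)-u_n(y)\le\|x-y\|^2$ for all $x,y$. Using regular conditional distributions, we can construct a coupling $\pi_n=\mathcal L(X,Y)$ of $P$ and $Q_n$ for which $(\varphi_n(X),u_n(Y))$ has the law of $(q^P_{\varphi_n},q^{Q_n}_{u_n})$. The easy half of the duality gives
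$$\mathcal D_\beta^2(\pi_n)\ge m_\beta\big(q^P_{\varphi_n}-q^{Q_n}_{u_n}\big).$$
Here $q^{Q_n}_{u_n}=\max(q_u^P(\cdot-\alpha),-L)$. Also $\varphi_n\ge-L$ and $\varphi_n\to H_1u$ pointwise, so $q^P_{\varphi_n}\to q^P_{H_1u}$ a.e. Let $n\to\infty$ and then $L\to\infty$, using Lemma 2.1(b) each time. This shows that the supremum of $\mathcal D_\beta^2(\pi)$ is at least the trimmed mean in (7). The reverse inequality is (8). □

Lower bounds which use only genuine references come from projections.

**Proposition 2.5.** *Let $P,Q\in\mathcal F_2$ and $\alpha,\beta\in(0,1)$. Let $e$ be a unit vector, and let $F,G$ be the distribution functions of $\langle\cdot,e\rangle$ under $P,Q$. Then*

(a) $\sup_{P_0}\mathcal D_\beta^2(P,Q\,|\,P_0)\ge m_\beta\big((F^{-1}-G^{-1})^2\big)$;

(b) $B_P^2(\alpha,\beta)\ge m_\beta\big((F^{-1}-F^{-1}(\cdot-\alpha))^2\big)$. *In particular, $B_P(\alpha,\beta)=\infty$ if $\beta<\alpha$.*

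**Proof.** We may assume that $e$ is the first coordinate vector. Take as references the laws of $Z_n=(U_1,U_2/n,\dots,U_k/n)$, where the $U_i$ are independent and uniform on $(0,1)$. Let $X^n$ and $Y^n$ be the images of $Z_n$ under the optimal maps to $P$ and $Q$. By tightness, a subsequence of $(Z_n,X^n,Y^n)$ converges in law to some $(Ue,X,Y)$, with $U$ uniform.

Monotonicity of the support is preserved under weak limits. Hence $(U,X_1)$ and $(U,Y_1)$ have monotone supports, that is, $X_1=F^{-1}(U)$ and $Y_1=G^{-1}(U)$ a.s. Under any $\beta$-trimming $\pi^*$ of $\mathcal L(X,Y)$ the first coordinates therefore form an o.t.p. on the line. Since projections do not increase $\mathcal W_2$,
$$\mathcal W_2^2(\pi_1^*,\pi_2^*)\ge\int(x_1-y_1)^2d\pi^*\ge m_\beta\big((F^{-1}-G^{-1})^2\big). \tag{9}$$
The lower semicontinuity of $\mathcal D_\beta$ now gives (a).

For (b), let $P^-$ be an $\alpha$-trimming of $P$ which keeps the lowest values of $x_1$, and take $Q=(1-\alpha)P^-+\alpha\delta_{-Le}$. Then $G^{-1}(s)\le-L$ for $s\le\alpha$, while $G^{-1}(s)=F^{-1}(s-\alpha)$ for $s>\alpha+F(-L)$. Let $L\to\infty$ in (a) and apply Lemma 2.1(b). □

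### 2.2. Rearrangement

Let $M$ be a continuous, strictly increasing distribution function on $\mathbb R$. Write $A^r$ for the set of points at distance at most $r$ from $A$. We say that $P$ *has isoperimetric model $M$* if
$$P(A)\ge M(x)\ \Longrightarrow\ P(A^r)\ge M(x+r)\qquad\text{for all closed }A,\ x\in\mathbb R,\ r\ge0. \tag{10}$$
The Gaussian isoperimetric theorem [7,22] states that $N(0,I_k)$ has model $\Phi$. Consequently its images under $\sigma$-Lipschitz maps have model $\Phi(\cdot/\sigma)$. These include the normal laws whose largest variance is $\sigma^2$. The same model applies to densities $e^{-V}$ with $V$ smooth and $\nabla^2V\ge\sigma^{-2}I_k$ [5].

**Lemma 2.6.** *If (10) holds, $u\in\mathcal U$ and $0<s'\le s''<1$, then*
$$q^P_{H_1u}(s'')-q_u^P(s')\le\big(M^{-1}(s'')-M^{-1}(s')\big)^2.$$

**Proof.** The closed set $A=\{u\le q_u^P(s')\}$ has $P(A)\ge s'$. With $r=M^{-1}(s'')-M^{-1}(s')$, (10) gives $P(A^r)\ge s''$. On $A^r$ we have $H_1u\le q_u^P(s')+r^2$. □

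We now compare two laws $Q_1,Q_2$ which are both described relative to $P$. Consider the Neyman–Pearson functions
$$g_i(s):=\inf\Big\{\int\chi\,dP:\ 0\le\chi\le1,\ \int\chi\,dQ_i\ge s\Big\},\qquad 0<s<1.$$
They are nondecreasing and satisfy $0\le g_i(s)\le s$. We put
$$\Delta(s):=M^{-1}\big(1-g_1(1-s)\big)-M^{-1}\big(g_2(s)\big)\in[0,\infty]. \tag{11}$$

When $Q_1,Q_2\ll P$, this function has a simple meaning. Let $Q_1^\uparrow$ be the law on the line whose density with respect to $dM$ is nondecreasing and is distributed as $dQ_1/dP$ is under $P$. Define $Q_2^\downarrow$ in the same way, with a nonincreasing density. By the Neyman–Pearson lemma, the two terms in (11) are the quantile functions of $Q_1^\uparrow$ and $Q_2^\downarrow$. So, by Example 2.3, the next theorem says that rearranging the two densities in opposite directions on the line can only increase the common trimmed distance.

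**Theorem 2.7 (Rearrangement).** *Assume that $P$ has isoperimetric model $M$, and let $Q_1,Q_2\in\mathcal F_2$. For every coupling $\pi$ of $Q_1$ and $Q_2$ and every $\beta\in[0,1)$,*
$$\mathcal D_\beta^2(\pi)\le m_\beta(\Delta^2).$$

**Proof.** Fix $u\in\mathcal U$ and $s$ with $\Delta(s)<\infty$. Put $s'=g_2(s)$ and $s''=1-g_1(1-s)$, so that $0<s'\le s\le s''<1$.

The set $\{u\le q_u^{Q_2}(s)\}$ has $Q_2$-probability at least $s$, hence $P$-probability at least $s'$. Thus $q_u^P(s')\le q_u^{Q_2}(s)$.

Next, the set $C=\{H_1u>q^P_{H_1u}(s'')\}$ has $P(C)\le g_1(1-s)$. If $Q_1(C)>1-s$, the function $\chi=(1-s)I_C/Q_1(C)$ would be admissible in the definition of $g_1(1-s)$. Since $g_1(1-s)>0$, it would satisfy $\int\chi\,dP<g_1(1-s)$, a contradiction. Hence $Q_1(C)\le1-s$, that is, $q^{Q_1}_{H_1u}(s)\le q^P_{H_1u}(s'')$.

Lemma 2.6 now shows that $q^{Q_1}_{H_1u}-q_u^{Q_2}\le\Delta^2$ on $(0,1)$, and (5) completes the proof. □

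Since the inequality holds at all trimming levels, it carries information about the distribution of the displacement in the ordinary transportation problem.

**Corollary 2.8.** *Under the assumptions of Theorem 2.7, every o.t.p. $(X,Y)$ for $(Q_1,Q_2)$ satisfies*
$$E\|X-Y\|^p\le\int_0^1\Delta(s)^p\,ds,\qquad0<p\le2.$$

**Proof.** Put $\xi=\|X-Y\|^2$. By (6) and Theorem 2.7, $\int_0^wq_\xi\le\int_0^wq_{\Delta^2}$ for all $w\in[0,1]$. Taking $w=1$ settles the case $p=2$. The identity
$$E\min(\xi,t)=\min_{0\le w\le1}\Big(\int_0^wq_\xi+t(1-w)\Big),$$
together with its analogue for $\Delta^2$, gives $E\min(\xi,t)\le\int_0^1\min(\Delta^2,t)$ for all $t>0$. For $p<2$, multiply by $t^{p/2-2}$ and integrate over $t>0$. The result follows because $\int_0^\infty\min(x,t)\,t^{p/2-2}dt$ is a constant multiple of $x^{p/2}$. □

For instance, let $P=N(0,I_k)$ and let $Q_i=P(\cdot\,|A_i)$, where the sets $A_1,A_2$ have prescribed positive probabilities. Each of these moments is then largest when $A_1$ and $A_2$ are half-spaces with opposite normals, since the o.t.p. is one-dimensional in that case and equality holds. Note that the plan in Corollary 2.8 is optimal for the quadratic cost. For $p<2$ the statement is therefore stronger than a bound on the minimal cost of order $p$.

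## 3. Maximal bias and applications

Our first result evaluates the maximal bias at normal laws. Its last part covers the case in which both laws are noisy versions of a normal one. Recall that $b$ was defined in (1).

**Theorem 3.1.** *Let $0<\alpha\le\beta<1$ and $\sigma>0$.*

(a) *If $P\in\mathcal F_2$ has isoperimetric model $\Phi(\cdot/\sigma)$, then $B_P(\alpha,\beta)\le K_P(\alpha,\beta)\le\sigma b(\alpha,\beta)$.*

(b) *If $P$ is normal and $\sigma^2$ is the largest eigenvalue of its covariance matrix, both inequalities are equalities. The supremum defining $B_P$ does not change if the reference is fixed to be $N(0,I_k)$.*

(c) *Let $P$ be as in (b) and assume $2\alpha\le\beta$. The supremum of $\mathcal D_\beta(Q_1,Q_2\,|\,P_0)$ over all references and all $Q_i=(1-\alpha)P+\alpha N_i$ with $N_i\in\mathcal F_2$ is*
$$\sigma\,b\Big(\frac\alpha{1-\alpha},\frac{\beta-\alpha}{1-\alpha}\Big).$$

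The second result needs no isoperimetric information. For $P\ll\ell^k$ and $0<p<1/2$, define
$$\operatorname{cap}_P(p):=\inf\Big\{\int\|\nabla w\|^2dP:\ w\in\mathcal U,\ P(w=0)\ge p,\ P(w=1)\ge p\Big\}.$$
Let $C_P$ be the least constant such that $\operatorname{Var}_P(w)\le C_P\int\|\nabla w\|^2dP$ for all $w\in\mathcal U$.

**Theorem 3.2.** *If $P\in\mathcal F_2$, $P\ll\ell^k$ and $0<\alpha<\beta<1$, then*
$$B_P^2(\alpha,\beta)\le K_P^2(\alpha,\beta)\le\frac{\alpha^2}{(1-\beta)\operatorname{cap}_P\big(\frac{\beta-\alpha}2\big)}\le\frac{4C_P\,\alpha^2}{(1-\beta)(\beta-\alpha)}. \tag{12}$$
*If, moreover, $P$ is concentrated on a connected open set on which its density is continuous and positive, then for each fixed $\beta$ the maximal bias is of exact order $\alpha$ as $\alpha\to0$.*

Together with Theorem 2.4, these results give (1), (2) and (3). We make some comments before proving them.

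There is a large gain in trimming beyond the noise level. If we delete only the noise, the worst case is the diameter of $\mathcal R_\alpha(P)$, which for $N(0,I_k)$ equals $b(\alpha,\alpha)$. For small $\alpha$ this is at least $\sqrt\alpha\,(\Phi^{-1}(2\alpha)-\Phi^{-1}(\alpha))$, a quantity of order $\sqrt{\alpha/\log(1/\alpha)}$. For fixed $\beta$, on the other hand, (1) gives
$$\lim_{\alpha\to0}\frac{b^2(\alpha,\beta)}{\alpha^2}=\frac{\sqrt{2\pi}}{1-\beta}\int_{-z}^ze^{x^2/2}dx,\qquad z=\Phi^{-1}(1-\beta/2).$$

The dependence of (12) on small $\beta$ is of the right order. For the Laplace density $e^{-|x|}/2$ we have $C_P=4$ and $(F^{-1})'(s)=1/\min(s,1-s)$. Proposition 2.5(b) and Lemma 2.1(b) give $\liminf_{\alpha\to0}B_P/\alpha\ge2/\sqrt\beta$, while (12) gives $\limsup_{\alpha\to0}B_P/\alpha\le4/\sqrt{\beta(1-\beta)}$.

Suppose next that $P$ has a log-concave density and largest variance $\sigma^2$. Its marginal in the corresponding direction has density at most $1/\sigma$ ([17], Lemma 5.5), so $B_P\ge\sigma\alpha$ by Proposition 2.5(b). Klartag [16] proved that $C_P\le C\sigma^2\log k$ for $k\ge2$, with $C$ universal. Hence, for fixed $\beta$ and $\alpha\le\beta/2$, the maximal bias at any such law is $\sigma\alpha$ up to a factor of order at most $\sqrt{\log k}$.

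Our bounds also yield a finite-sample test. Let $P_n$ be the empirical measure of an i.i.d. sample from $P$, and let $Q_n$ be the empirical measure after at most $\alpha n$ observations have been replaced arbitrarily. The empirical measure of the unchanged observations is an $\alpha$-trimming of both $P_n$ and $Q_n$. Trimming an o.t.p. for $(P,P_n)$ accordingly shows that
$$(1-\alpha)\,\mathcal W_2^2\big(\mathcal R_\alpha(P),\mathcal R_\alpha(Q_n)\big)\le\mathcal W_2^2(P,P_n).$$
So, for a specified normal $P$ and $\alpha\le\beta$,
$$\sup_{P_0}\mathcal D_\beta(P,Q_n\,|\,P_0)\le\sigma b(\alpha,\beta)+\frac{\mathcal W_2(P,P_n)}{\sqrt{1-\beta}}.$$
The law of the last term can be simulated. Replacing that term by one of its upper quantiles gives a conservative critical value for the hypothesis that at most $\alpha n$ observations are corrupted. It is valid for every $n$, even if the reference is chosen after seeing the data.

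Finally, Theorem 3.2 does not reflect any closeness of the maps $T_P$ and $T_Q$.

**Example 3.3.** Let $N\ge8$ be even and divide $[0,1]^2$ into $N$ equal vertical strips. Let $P$ have density $1+\frac12(-1)^j\operatorname{sign}(x_2-\frac12)$ on the $j$th strip. Comparison with the uniform law gives $C_P\le3/\pi^2$. Obtain $Q$ by translating the first strip to the right of the square, as far as we like. Then $P$ and $Q$ are similar at level $1/N$, and (12) gives
$$\mathcal D_{1/4}(P,Q\,|\,P_0)\le4/N\qquad\text{for every reference}.$$

Now let $P_0=\mathcal L(U_1,\varepsilon U_2)$, with $(U_1,U_2)$ uniform on the square. As functions of $(U_1,U_2)$, the maps $T_P$ and $T_Q$ are optimal for the cost $(u_1-x_1)^2+\varepsilon(u_2-x_2)^2$. For compactly supported absolutely continuous laws, such maps converge in $L_2$ to the Knothe maps as $\varepsilon\to0$ [11]. The Knothe maps apply the marginal quantile function to $U_1$ and the conditional quantile function to $U_2$.

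Here the two Knothe maps send each value of $U_1$ to strips of opposite parity. For $\frac14\le U_2\le\frac34$, one of their second coordinates is $\frac23U_2$ and the other is $\frac13+\frac23U_2$. Thus $P_0(\|T_P-T_Q\|\ge\frac14)\ge\frac25$ for small $\varepsilon$. Consequently $m_{1/4}(\|T_P-T_Q\|^2)\ge1/80$, however large $N$ is.

We turn to the proofs.

**Proof of Theorem 3.1.** Put $\Delta_\alpha(s)=\Phi^{-1}(s)-\Phi^{-1}(s-\alpha)$. This function is infinite on $(0,\alpha]$. On $(\alpha,1)$ it is symmetric about $(1+\alpha)/2$ and increases with the distance to that point, because $(\Phi^{-1})'$ has the same properties about $1/2$. Its lowest values on a set of measure $1-\beta$ are therefore taken on the interval of that length centered at $(1+\alpha)/2$. After a shift by $\alpha/2$ this gives
$$m_\beta(\Delta_\alpha^2)=b^2(\alpha,\beta). \tag{13}$$

(a) Lemma 2.6 gives $q^P_{H_1u}-q_u^P(\cdot-\alpha)\le\sigma^2\Delta_\alpha^2$ for every $u\in\mathcal U$. The claim follows from (7), (13) and Theorem 2.4.

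(b) Let $e$ be a unit eigenvector for the eigenvalue $\sigma^2$. Proposition 2.5(b) and (13) give $B_P\ge\sigma b(\alpha,\beta)$, and the equalities follow from (a).

For the last assertion, choose orthonormal coordinates with $e$ as first vector. Then $P=P'\otimes P''$, where $P'$ is univariate normal with variance $\sigma^2$. Take $Q=Q'\otimes P''$, where $Q'$ is obtained from $P'$ as in the proof of Proposition 2.5(b). The optimal maps from $N(0,I_k)$ are product maps, and their first coordinates are nondecreasing functions of the first coordinate of the argument. So (9) holds for this reference, and we let $L\to\infty$ as before.

(c) Put $\alpha'=\alpha/(1-\alpha)$ and $\beta'=(\beta-\alpha)/(1-\alpha)$, and note that $\alpha'\le\beta'$. Since $\int\chi\,dQ_i\le(1-\alpha)\int\chi\,dP+\alpha$, we have $g_i(s)\ge(s-\alpha)/(1-\alpha)$. Hence the function in (11) satisfies
$$\Delta(s)\le\sigma\Big(\Phi^{-1}\Big(\frac s{1-\alpha}\Big)-\Phi^{-1}\Big(\frac{s-\alpha}{1-\alpha}\Big)\Big)=\sigma\Delta_{\alpha'}\Big(\frac s{1-\alpha}\Big). \tag{14}$$
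The map $s\mapsto s/(1-\alpha)$ takes sets of measure $1-\beta$ to sets of measure $1-\beta'$. By (13), the square of the right-hand side of (14) has trimmed mean $\sigma^2b^2(\alpha',\beta')$. Theorem 2.7 gives the upper bound.

For the lower bound take $N_1=\delta_{Le}$ and $N_2=\delta_{-Le}$. As $L\to\infty$, the difference between the quantile functions of $\langle\cdot,e\rangle$ under $Q_1$ and $Q_2$ converges a.e. to the right-hand side of (14). Proposition 2.5(a) and Lemma 2.1(b) finish the proof. □

**Proof of Theorem 3.2.** Put $p=(\beta-\alpha)/2$. A function admissible in the definition of $\operatorname{cap}_P(p)$ has variance at least $p/2$. Thus $\operatorname{cap}_P(p)\ge p/(2C_P)$, which is the last inequality in (12). The first one is part of Theorem 2.4.

For the middle inequality, fix $u\in\mathcal U$ and put $\varphi=H_1u$. All quantile functions are now taken under $P$. The interval $(\alpha+p,1-p)$ has length $1-\beta$, so by (4) and (7) it suffices to prove that
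$$J:=\int_{\alpha+p}^{1-p}q_\varphi(s)\,ds-\int_p^{1-p-\alpha}q_u(s)\,ds\le\frac{\alpha^2}{\operatorname{cap}_P(p)}. \tag{15}$$
Let $a=q_u(p)$ and $c=q_\varphi(1-p)$. If $c\le a$, then $J\le0$, so we assume $a<c$.

*Step 1. Truncation.* Let $\kappa(r)=\min(\max(r,a),c)$, $\bar u=\kappa\circ u$ and $\bar\varphi=\kappa\circ\varphi$. Their quantile functions are $\kappa\circ q_u$ and $\kappa\circ q_\varphi$, with values in $[a,c]$. We have $q_\varphi\le q_{\bar\varphi}$ on $(0,1-p)$ and $q_{\bar\varphi}=c$ on $(1-p,1)$. Likewise $q_u\ge q_{\bar u}$ on $(p,1)$ and $q_{\bar u}=a$ on $(0,p)$. Therefore
$$\int_{\alpha+p}^{1-p}q_\varphi\le\int\bar\varphi\,dP-(\alpha+p)a-pc,\qquad\int_p^{1-p-\alpha}q_u\ge\int\bar u\,dP-pa-(\alpha+p)c.$$
Subtracting, we obtain
$$J\le\alpha(c-a)-\int(\bar u-\bar\varphi)\,dP. \tag{16}$$

*Step 2. The capacity estimate.* Since $\kappa$ is nondecreasing and 1-Lipschitz,
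$$\bar\varphi(x)-\bar u(y)\le\big(\varphi(x)-u(y)\big)_+\le\|x-y\|^2.$$
Hence the functions $v_t=H_t\bar u$, $0<t\le1$, satisfy
$$a\le\bar\varphi\le v_1\le v_t\le\bar u\le c.$$
It follows that $v_t=a$ on $\{u\le a\}$ and $v_t=c$ on $\{\varphi\ge c\}$. Both sets have probability at least $p$, so
$$\int\|\nabla v_t\|^2dP\ge(c-a)^2\operatorname{cap}_P(p).$$

By the Hopf–Lax theorem ([13], Section 3.3.2), $(t,x)\mapsto v_t(x)$ is Lipschitz, has initial value $\bar u$, and satisfies $\partial_tv_t=-\frac14\|\nabla v_t\|^2$ a.e. Since $P\ll\ell^k$, Fubini's theorem gives
$$\int(\bar u-\bar\varphi)\,dP\ge\int(\bar u-v_1)\,dP=\frac14\int_0^1\!\!\int\|\nabla v_t\|^2dP\,dt\ge\frac{(c-a)^2}4\operatorname{cap}_P(p).$$
Inserting this in (16) and maximizing over $c-a$ proves (15).

*Step 3. The exact order.* Assume that $P$ has a continuous positive density on a connected open set $S$ with $P(S)=1$. Choose a bounded, connected, smooth open set $S'$ with closure in $S$ and $P(S')\ge1-\beta/8$. The density is bounded above and away from zero on $S'$, so $P(\cdot\,|S')$ satisfies a Poincaré inequality.

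A function admissible for $\operatorname{cap}_P(\beta/4)$ takes each of the values 0 and 1 on a subset of $S'$ of probability at least $\beta/8$. Hence $\operatorname{cap}_P(\beta/4)>0$. As $\operatorname{cap}_P$ is nondecreasing, (12) shows that $B_P/\alpha$ is bounded for $\alpha\le\beta/2$.

In the other direction, any marginal distribution function $F$ of $P$ is absolutely continuous, so $(F^{-1})'>0$ a.e. Proposition 2.5(b) and Lemma 2.1(b) then give
$$\liminf_{\alpha\to0}\frac{B_P^2(\alpha,\beta)}{\alpha^2}\ge m_\beta\Big(\big((F^{-1})'\big)^2\Big)>0.\qquad□$$
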